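\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ve}{\varepsilon}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Nm}{\mathcal{N}}

\begin{document}

\title{Polylogarithmically Many Kalman Smoother Passes Suffice for Approximate $L_1$-Regularized Linear State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable splitting reduces $L_1$-regularized state estimation to repeated Kalman smoothing with pseudo-measurements. Each pass takes time linear in the horizon $T$, but without conditioning assumptions the available bounds on the number of passes grow as a power of $T$. We show that a polylogarithmic number suffices. For every linear model with $n$ states and $m\ge T$ penalty terms, a deterministic algorithm reaches $1+\ve$ times the optimal cost in $O(n\ve^{-2}\log^6(m/\ve))$ passes in exact arithmetic, after a search whose length is doubly logarithmic in the ratio of initial to optimal cost. A pass is a smoother run over the whole horizon or over disjoint time windows. No stability, observability, rank, or conditioning assumption is needed. The algorithm adapts the pseudo-measurement variances on all dyadic time scales at once. In contrast, on a two-state model with singular process noise, every scheme that treats all so far unexcited penalty terms alike needs $\Omega(T^{1/3})$ passes to come within a factor of two of the optimum. This class includes smoother-based ADMM started from zero, with any sequence of penalty parameters.
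\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} Kalman smoother (KS) solves a linear Gaussian estimation problem in one forward and one backward sweep \cite{rts}. Its operation count does not depend on whether the system is stable, observable, or well scaled. Many problems in tracking and imaging also call for an $L_1$ penalty on a linear transform of the state, and then a single smoother run no longer gives the answer.

Gao, Tronarp, and S\"arkk\"a \cite{gao} observed that the expensive step of the alternating direction method of multipliers (ADMM), and of several related methods, is a smoother run with additional pseudo-measurements. An iteration of their KS-ADMM therefore takes time linear in the horizon $T$. Their estimate of the total cost treats the number of iterations as bounded, while their convergence statements are asymptotic. The linear cost of interior point smoothers rests on the same premise \cite{abp}; see \cite{survey} for a survey. This leaves a basic question: how many smoother passes does an $L_1$ penalty require?

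For $m\ge T$ penalty terms, the answers known to us that make no conditioning assumption are polynomial in $m$. Interior point methods have iteration bounds of order $\sqrt m$ up to logarithms. Multiplicative reweighting lowers the exponent to $1/3$ \cite{ckmst,cmmp}. In particular, Ene and Vladu \cite{ev} solve $\ell_1$ minimization to relative accuracy $\ve$ with $\widetilde O(m^{1/3}\ve^{-2/3}+\ve^{-2})$ weighted least squares problems. For $\ell_\infty$ regression, $m$ can be replaced by the number of unknowns \cite{jls}, but for a trajectory that number is also proportional to $T$. Linear and quadratic programs of small treewidth can be solved to high accuracy in nearly linear sequential time \cite{dly,gsz}. Those methods use data structures to make interior point iterations cheap, and they keep the polynomial number of iterations.

In this paper, we make the dependence on the horizon polylogarithmic. The difficulty is that a correction to one variance can expose the need for a correction to the next, so that information travels slowly along the time axis. We prevent this by reweighting whole time windows as well as single terms. We call the method the Kalman smoother with multiscale reweighting (KS-MSR). Our contributions are the following.
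\begin{enumerate}
\item For every linear model with $n$ states, KS-MSR reaches relative accuracy $\ve$ in $O(n\ve^{-2}\log^6(m/\ve))$ passes, plus a doubly logarithmic initial search (Theorem~\ref{thm:main}). The passes run over the whole horizon or over disjoint windows.
\item On a model with two states and singular process noise, all local schemes need $\Omega(T^{1/3})$ passes (Theorem~\ref{thm:lower}). They include KS-ADMM started from zero and termwise reweighting started from equal weights.
\item The upper bound extends to regression problems in which at most $n$ variables cross any cut of an ordering of the terms. Under a majorization assumption, it also gives approximately stationary estimates for nonlinear models.
\end{enumerate}

Several ingredients have earlier sources. The scores that we use come from multiplicative algorithms for optimal design \cite{stt}, and averaging such iterates appears in \cite{ccly}. The update with several learning rates is that of Gaillard, Stoltz, and van Erven \cite{gse}. Our window profiles play the role of congestion approximators in network flow \cite{sherman}, which can also be built from the bottom up \cite{lrw}. The repair step in the proof is a Calder\'on--Zygmund stopping argument, in the spirit of Bourgain's truncation within a subspace \cite{bourgain}. The new step is Lemma~\ref{lem:main}. It shows that coarse guarantees on the subwindows give an accurate guarantee on their union, with no loss accumulating across scales.

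The remainder of this section states the problem and defines a pass. Section~\ref{sec:linear} presents and analyzes KS-MSR. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:ext} treats extensions and computational cost. Two lemmas are proved in the appendices.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $\mathbf 1$ is the vector of ones. Constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ hides logarithmic factors. Arithmetic is exact.

\subsection{Problem Formulation}
Consider states $x_t\in\mathbb R^n$ generated by
\begin{equation}\label{eq:model}
x_t=A_tx_{t-1}+b_t+B_te_t,\qquad t=1,\dots,T.
\end{equation}
We take $A_1=0$, so $b_1$ and $B_1B_1^\top$ are the prior mean and covariance. The process covariances $B_tB_t^\top$ may be singular. The measurement $y_t$ observes $H_tx_t$ with noise covariance $R_t\succ0$. We minimize
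\begin{equation}\label{eq:cost}
J=\frac12\sum_{t=1}^T\Big(\|e_t\|^2+\|R_t^{-1/2}(y_t-H_tx_t)\|^2\Big)
+\sum_{i=1}^m\|\Omega_ix_{t(i)}-o_i\|
\end{equation}
subject to \eqref{eq:model}, and denote the minimum by $J^\star$. The matrices $\Omega_i$ and offsets $o_i$ are arbitrary, and they absorb the regularization parameter. Row vectors $\Omega_i$ give the analysis and synthesis penalties of \cite{gao}. Matrices with several rows give group penalties such as isotropic total variation.

We call the indices $i$ \emph{stages} and order them so that $t(i)$ is nondecreasing. By adding zero penalties, we arrange that every time has a stage and that $m=2^L$ with $L\ge2$. Put $z_i=\Omega_ix_{t(i)}-o_i$. If $i$ is the first stage of time $t$, put $u_i=(e_t,R_t^{-1/2}(y_t-H_tx_t))$. Otherwise $u_i$ is empty. In terms of the \emph{residual} $r=(u_i,z_i)_i$,
\[
J=\tfrac12\|u\|^2+\sum_i\|z_i\|.
\]

\subsection{Variable Splitting and Reweighting}
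Given variances $s_i>0$ and pseudo-measurements $\Delta_i$, one ordinary smoother run minimizes
\begin{equation}\label{eq:ks}
\|u\|^2+\sum_i\|z_i-\Delta_i\|^2/s_i .
\end{equation}
KS-ADMM sets all $s_i$ equal to the reciprocal of its penalty parameter and adapts $\Delta$. We set $\Delta=0$ and adapt $s$. The objective is then the squared norm $\|r\|_s^2$ of the inner product
\[
\langle r,r'\rangle_s=\langle u,u'\rangle+\sum_i\langle z_i,z_i'\rangle/s_i .
\]
If $J^\star=0$, any such run finds the optimum. We assume $J^\star>0$ from now on.

\subsection{The Kalman Smoother on Windows}
A \emph{window} is a set of consecutive stages obtained from $I_0=\{1,\dots,m\}$ by repeated halving. Let $I=\{a+1,\dots,b\}$ be a window, and put $t(0)=0$. To make the residual linear, multiply all the data $b_t,y_t,o_i$ by a scalar variable $\tau$.

Let $U_I$ be the space of residuals on $I$ generated by arbitrary $\tau$, arbitrary $x_{t(a)}$, and arbitrary $e_t$ for $t(a)<t\le t(b)$. Let $U_I^0$ be the subspace generated with zero \emph{boundary data} $(x_{t(a)},x_{t(b)},\tau)$. The analysis uses three properties of these spaces.
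\begin{itemize}
\item[(W1)] $U_I^0$ has codimension at most $D=2n+1$ in $U_I$.
\item[(W2)] If $P\subset I$, elements of $U_I$ restrict to elements of $U_P$.
\item[(W3)] If $P\subset I$, elements of $U_P^0$ extend by zero to elements of $U_I^0$.
\end{itemize}
The first two are immediate. For the third, continue the trajectory on both sides of $P$ with zero states and zero noises.

The residuals with given attainable boundary data form a coset of $U_I^0$. The element of least $s$-norm in this coset solves a smoothing problem in which both end states are observed exactly. Such elements make up the $s$-orthogonal complement of $U_I^0$ in $U_I$. An orthonormal basis of the complement therefore comes from at most $D$ smoothing problems with common covariances and gains, followed by orthonormalization.

A \emph{pass} is either an ordinary run of \eqref{eq:ks} or the computation of these bases on a family of disjoint windows. In both cases it sweeps once through the stages in each direction.

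\section{Linear State Estimation by KS-MSR}\label{sec:linear}

\subsection{Batch Optimization}
Since $J^\star>0$, the zero residual cannot be generated with $\tau\ne0$. Hence $\tau$ is a well-defined linear functional on $U_{I_0}$. Its kernel $V$ contains $U_{I_0}^0$. Define
\[
E(s)=\min_{\tau(r)=1}\|r\|_s^2,\qquad
F(\kappa)=\min_{\tau(r)=1}\Big[\|u\|^2+\frac1\kappa\Big(\sum_i\|z_i\|\Big)^2\Big].
\]
An ordinary run computes $E(s)$, and its residual spans the $s$-orthogonal complement of $V$.

We call $\kappa=\sum_is_i$ the \emph{budget} of $s$. The Cauchy--Schwarz inequality gives $E(s)\ge F(\kappa)$. Since $2\|z_i\|\le\|z_i\|^2/s_i+s_i$, the smoother output satisfies
\begin{equation}\label{eq:upper}
2J\le E(s)+\kappa .
\end{equation}
The function $h(\kappa)=F(\kappa)+\kappa$ is convex, being a partial minimum of a jointly convex function, and its infimum is $2J^\star$. It thus suffices to find, for a given budget, variances with $E(s)$ close to $F(\kappa)$.

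\subsection{The KS-MSR Solver}
Each proper window $P$ will have a \emph{profile} $\pi_P$, which is a probability vector on $P$ extended by zero. Windows with one or two stages have uniform profiles. The solver works with a budget range $[\kappa_-,\kappa_+]$. Let $\mathcal K_P$ be the set of powers of two in $[\kappa_-|P|/m,\kappa_+]$. Let $\Gamma$ be the number of powers of two in $[\kappa_-/m,\kappa_+]$, and put $K=2D\Gamma$.

Algorithm~\ref{alg:rw} distributes a budget over a window $I$ by mixing the profiles of its proper subwindows. For an accuracy $0<\delta\le1/4$, it uses
\begin{equation}\label{eq:par}
\Lambda=\frac{400KL^2}{\delta^2},\qquad
\beta=\frac1{5\sqrt\Lambda},\qquad
N=\lceil\Lambda\ln(2m)\rceil .
\end{equation}
The learning rates are $\alpha_P=\beta$ for single stages and $\alpha_P=1/\Lambda$ for larger windows. Both are below $0.01$.

\begin{algorithm}
\caption{$\mathrm{Reweight}(I,W,\kappa,\delta)$}\label{alg:rw}
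\KwIn{a window $I$ with $|I|\ge4$; a subspace $W\supset U_I^0$ of codimension $d\ge1$ in $U_I$; profiles of all windows $P\subsetneq I$.}
set $\omega_P=1$ for all windows $P\subsetneq I$\;
\For{$k=1,\dots,N$}{
set $s=\kappa\sum_P\alpha_P\omega_P\pi_P\big/\sum_P\alpha_P\omega_P$\;
compute an $s$-orthonormal basis $r^j=(u^j,z^j)$, $j=1,\dots,d$, of the $s$-orthogonal complement of $W$ in $U_I$\;
compute the scores $c_i=(\kappa/d)\sum_j\|z_i^j\|^2/s_i^2$\;
compute the loads $\ell_P=\sum_i\pi_P(i)c_i$ and their mean $\theta=\sum_is_ic_i/\kappa$\;
replace each $\omega_P$ by $\omega_P[1+\alpha_P(\ell_P-\theta)]$\;
}
\KwOut{the average $\bar s$ of the $N$ vectors $s$.}
\end{algorithm}

We use only $W=U_I^0$ and $W=V$, so each iteration takes one pass. Orthonormality gives
\begin{equation}\label{eq:theta}
\theta=1-\frac1d\sum_j\|u^j\|^2\in[0,1].
\end{equation}
The weights and variances therefore stay positive, and $\bar s$ has budget $\kappa$.

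Algorithm~\ref{alg:main} first uses this routine to construct the profiles, from short windows to long ones. It then applies the same routine to the estimation problem. The estimate that it returns is the output of an ordinary Kalman smoother.

\begin{algorithm}
\caption{KS-MSR}\label{alg:main}
\KwIn{the problem \eqref{eq:model}--\eqref{eq:cost}; $0<\ve\le1$; the cost $J_0$ of any trajectory.}
starting from $J_0$, find a power of two $\kappa_0$ such that the test $E(\kappa\mathbf 1)\le2\kappa$ holds at $\kappa_0$ and fails at $\kappa_0/2$\;
set $\delta=\ve/20$, $\kappa_-=\delta\kappa_0/2$, and $\kappa_+=2\sqrt m\,\kappa_0$\;
\For{each size $4,8,\dots,m/2$, and all windows $I$ of that size simultaneously}{
let $\pi_I$ be the average of $\kappa^{-1}\mathrm{Reweight}(I,U_I^0,\kappa,1/4)$ over $\kappa\in\mathcal K_I$, or uniform if $U_I^0=U_I$\;
}
write $\hat h(\kappa)=E(\mathrm{Reweight}(I_0,V,\kappa,\delta))+\kappa$, and set $[a,b]=[\kappa_-,\kappa_+]$\;
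\While{$b>(1+\delta)a$}{
evaluate $\hat h$ at the two trisection points of $[a,b]$, and remove the outer third next to the larger value\;
}
evaluate $\hat h(a)$\;
\KwOut{the smoother estimate belonging to the smallest evaluated $\hat h$.}
\end{algorithm}

\subsection{Convergence of KS-MSR}
We attach a superscript $k$ to quantities from iteration $k$, and write $\bar\theta$ for the average of $\theta^k$. A proper subwindow $P$ with $|P|\ge2$ is \emph{overloaded} in iteration $k$ if $\ell_P^k>\Lambda$. The first lemma says that each window is rarely overloaded and that moderate scores are nearly balanced on average.

\begin{lemma}[Control of the loads]\label{lem:loads}
In Algorithm~\ref{alg:rw}, each window is overloaded in at most $3N/\Lambda$ iterations. Moreover, every stage $i\in I$ satisfies
\begin{equation}\label{eq:leaf}
\frac1N\sum_{k:\,c_i^k\le2\Lambda}\sqrt{c_i^k}\le(1+4\beta)\sqrt{\bar\theta+26\beta}.
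\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:loads}.
\end{proof}

The lemma does not bound the large scores, and some window may be overloaded in every iteration. We deal with this on the dual side. A \emph{dual vector} on a window $P$ is a vector $g=(v_i,\eta_i)_{i\in P}$ with the same block sizes as a residual. It is \emph{balanced} if it is orthogonal to $U_P^0$. Two dual vectors are \emph{equivalent} if their difference is orthogonal to $U_P$. Both notions refer to the Euclidean inner product. Define
\[
\En_s(g)=\|v\|^2+\sum_is_i\|\eta_i\|^2,\qquad
\Nm_\kappa(g)=\Big(\|v\|^2+\kappa\max_i\|\eta_i\|^2\Big)^{1/2}.
\]
The smoother controls the energy $\En_s$, whereas lower bounds on $F(\kappa)$ require the norm $\Nm_\kappa$. The purpose of a profile is to convert one into the other.

\begin{definition}
A profile $\pi_P$ is \emph{certified} if, for every $\kappa\in\mathcal K_P$, every balanced $g$ on $P$ is equivalent to some $g'$ with $\Nm_\kappa(g')^2\le K\,\En_{\kappa\pi_P}(g)$.
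\end{definition}

\begin{lemma}[From subwindows to their union]\label{lem:main}
In Algorithm~\ref{alg:rw}, let $\kappa\in[\kappa_-|I|/m,\kappa_+]$, and suppose that all proper subwindows of $I$ have certified profiles. Then every dual vector $g$ on $I$ that is orthogonal to $W$ is equivalent to some $g'$ with
\begin{equation}\label{eq:key}
\Nm_\kappa(g')^2\le(1+\delta)^3\,d\,\En_{\bar s}(g).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The idea is to replace the dual vector near each overloaded window, using the certificate of an enclosing window that is not overloaded. The replacement has size $O(\sqrt{K\Lambda})$, and a given stage needs it in a fraction $O(L/\Lambda)$ of the iterations. Its average effect is $O(L\sqrt{K/\Lambda})=O(\delta)$. The replacements occur only in the proof. Since $K$ does not appear in \eqref{eq:key}, the lemma can be applied on successive scales without loss.

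\begin{lemma}[Certification]\label{lem:cert}
All profiles used by Algorithm~\ref{alg:main} are certified.
\end{lemma}
\begin{proof}
We use induction on the window size. For one or two stages, take $g'=g$ and use $K\ge2$. If $U_I^0=U_I$, every balanced vector is equivalent to zero.

Otherwise fix $\kappa\in\mathcal K_I$ and let $\bar s$ be the corresponding output of Algorithm~\ref{alg:rw}. Since $(5/4)^3<2$ and $d\le D$, Lemma~\ref{lem:main} gives $\Nm_\kappa(g')^2\le2D\,\En_{\bar s}(g)$. The profile $\pi_I$ is an average of at most $\Gamma$ nonnegative vectors, one of which is $\bar s/\kappa$. Thus $\bar s\le\Gamma\kappa\pi_I$ entrywise, and $\En_{\bar s}(g)\le\Gamma\En_{\kappa\pi_I}(g)$.
\end{proof}

\begin{theorem}[Convergence of KS-MSR]\label{thm:main}
For every problem \eqref{eq:model}--\eqref{eq:cost} with $J^\star>0$ and every $0<\ve\le1$, Algorithm~\ref{alg:main} returns a trajectory with $J\le(1+\ve)J^\star$. In exact arithmetic, the number of passes is
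\begin{equation}\label{eq:count}
O\Big(\frac n{\ve^2}\log^6\frac m\ve+\log\log\frac{mJ_0}{J^\star}\Big).
\end{equation}
\end{theorem}
\begin{proof}
\emph{The budget range.} Let $(u^\star,z^\star)$ be an optimal residual and put $Z=\sum_i\|z_i^\star\|\le J^\star$. The test in line~1 is monotone in $\kappa$. If $\kappa\ge J^\star$, it holds because
\[
E(\kappa\mathbf 1)\le\|u^\star\|^2+Z^2/\kappa\le2J^\star\le2\kappa .
\]
Conversely, if it holds, the smoother output has $\|u\|^2\le2\kappa$ and $\sum_i\|z_i\|\le\sqrt{2m}\,\kappa$. Then $J^\star\le(1+\sqrt{2m})\kappa\le2\sqrt m\,\kappa$. Hence $\kappa_0$ exists and $\kappa_0/2<J^\star\le\kappa_+$. Doubling search and bisection on its exponent find it in $O(\log\log(mJ_0/J^\star))$ passes. Taking $\kappa=\max(Z,\kappa_-)$ shows that
\begin{equation}\label{eq:range}
\min_{[\kappa_-,\kappa_+]}h\le2J^\star+\kappa_-\le(2+\delta)J^\star .
\end{equation}

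\emph{A fixed budget.} Let $\bar s=\mathrm{Reweight}(I_0,V,\kappa,\delta)$, and let $(\bar u,\bar z)$ be the smoother residual at $\bar s$. The vector $g=(\bar u_i,\bar z_i/\bar s_i)_i/E(\bar s)$ satisfies $\langle g,r\rangle=\tau(r)$ on $U_{I_0}$, and $\En_{\bar s}(g)=1/E(\bar s)$. Put $\gamma=(1+\delta)^3$. Lemmas~\ref{lem:main} and~\ref{lem:cert}, with $d=1$, give an equivalent $g'$ with $\Nm_\kappa(g')^2\le\gamma/E(\bar s)$. For a residual $r$ attaining $F(\kappa)$,
\[
1=\langle g',r\rangle\le\|v'\|\|u\|+\max_i\|\eta_i'\|\sum_i\|z_i\|
\le\Nm_\kappa(g')\sqrt{F(\kappa)} .
\]
Therefore $E(\bar s)\le\gamma F(\kappa)$, and $h\le\hat h\le\gamma h$.

\emph{The trisection.} Let $\kappa^\star$ minimize $h$ on $[\kappa_-,\kappa_+]$. Suppose that it is removed at some step. Label the trisection points so that $\hat h(\kappa_1)\le\hat h(\kappa_2)$ and $\kappa^\star=\kappa_2+\lambda(\kappa_2-\kappa_1)$ with $0\le\lambda\le1$. Then $h(\kappa_2)\ge h(\kappa_1)/\gamma$, and convexity gives
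\[
h(\kappa^\star)\ge(1+\lambda)h(\kappa_2)-\lambda h(\kappa_1)\ge(2/\gamma-1)h(\kappa_1).
\]
If $\kappa^\star$ is never removed, the final $a$ satisfies $h(a)\le(1+\delta)h(\kappa^\star)$, because $F(a)\le(\kappa^\star/a)F(\kappa^\star)$. In either case, some evaluated value of $\hat h$ is at most $\gamma^2h(\kappa^\star)/(2-\gamma)$. By \eqref{eq:upper} and \eqref{eq:range}, and since $\delta=\ve/20$,
\[
\frac J{J^\star}\le\frac{\gamma^2(1+\delta/2)}{2-\gamma}\le e^{11\delta}\le1+\ve .
\]

\emph{The pass count.} We have $\Gamma=O(\log(m/\ve))$ and $K=O(n\Gamma)$. Windows of equal size are disjoint and share their passes. The profiles take $O(KL^3)$ passes for each of at most $L$ sizes and $\Gamma$ budgets. The trisection makes $O(\log(m/\ve))$ evaluations, each with $O(KL^3/\ve^2)$ passes. Adding these counts gives \eqref{eq:count}.
\end{proof}

The theorem also controls the trajectory. Strong convexity in $u$ gives $\|u-u^\star\|^2\le2\ve J^\star$. The left side is the squared distance to the exact regularized estimate, measured in the posterior precision of the unregularized model.

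\section{A Lower Bound for Local Schemes}\label{sec:lower}
Consider any sequence of ordinary runs of \eqref{eq:ks}. Call a term $i$ \emph{untouched} at a run if $z_i=0$ in the outputs of all earlier runs. Call the scheme \emph{local} if, in each run, all untouched terms receive $\Delta_i=0$ and a common variance. That variance may change between runs, and the other terms may be treated arbitrarily.

KS-ADMM with zero initial auxiliary and dual variables is local for any sequence of penalty parameters, because these variables stay zero at untouched terms. The same holds for the Peaceman--Rachford and split Bregman variants of \cite{gao}. A reweighting rule is local if it starts from equal variances and updates each one by the same function of its own past residuals and of global quantities.

\begin{theorem}[Local schemes]\label{thm:lower}
For every integer $k\ge1$, there is a model with $n=2$, singular process noise, one scalar penalty per time step, and $T=k(36k^2+1)$ with the following property. For every local scheme, every affine combination of the first $k$ outputs has $J>2J^\star$.
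\end{theorem}
\begin{proof}
Put $M=6k$ and divide the horizon into $k$ cells of $M^2+1$ steps. Throughout cell $j$ the state is $(\xi_{j-1},\xi_j)$. Here $\xi_0=1$, and $\xi_j$ is a process noise of unit variance that enters at the start of the cell. There is no other process noise, and $H_t=0$, $y_t=0$. The first step of cell $j$ has penalty $|\xi_{j-1}+\xi_j|$. Each remaining step has penalty $|\xi_{j-1}-\xi_j|/M$. Thus
\[
J=\sum_{j=1}^k\Big(\tfrac12\xi_j^2+|\xi_{j-1}+\xi_j|+M|\xi_{j-1}-\xi_j|\Big).
\]
Setting all $\xi_j=1$ gives $J^\star\le5k/2$. Any trajectory with $\xi_k=0$ has $J\ge M=6k$.

We claim that the output of run $j\le k$ has $\xi_l=0$ for all $l\ge j$. Cells $j,\dots,k$ are untouched at run $j$, trivially for $j=1$ and by induction otherwise. With common variance $s$, an untouched cell $l$ contributes
\[
\frac{(\xi_{l-1}+\xi_l)^2+(\xi_{l-1}-\xi_l)^2}s=\frac{2\xi_{l-1}^2+2\xi_l^2}s
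\]
to \eqref{eq:ks}. The variables $\xi_j,\dots,\xi_k$ therefore enter only through positive multiples of their squares, and they vanish at the minimum. In particular, the first $k$ outputs all have $\xi_k=0$.
\end{proof}

On this family, KS-MSR reaches a factor of two in $O(\log^6T)$ passes, starting from the unregularized estimate. It avoids the lower bound because its profiles distinguish between untouched terms.

\section{Extension to a General Framework}\label{sec:ext}

\subsection{Regression with Small Separators}
The state-space model entered the proof only through (W1)--(W3).

\begin{corollary}\label{cor:general}
Let $J=\frac12\|u\|^2+\sum_i\|z_i\|$, where each $(u_i,z_i)$ is an affine function of a subset of the unknowns. Suppose that, for every $a$, at most $n$ unknowns occur both in the first $a$ stages and in the remaining ones, where $n\ge1$. Then Theorem~\ref{thm:main} holds, with weighted least squares solves in place of smoother runs.
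\end{corollary}
\begin{proof}
Multiply the constant terms by $\tau$. As boundary data of a window, take $\tau$ and the unknowns that the window shares with its complement. There are at most $2n$ such unknowns, which gives (W1). Property (W2) is immediate. Setting all unknowns that do not occur in the subwindow to zero gives (W3).
\end{proof}

This covers Laplace measurement noise, sparse inputs, and penalties on state increments. It also covers problems with $p$ unknowns whose interaction graph has treewidth $w$, since these admit an ordering with $n=O(w\log p)$ \cite{ks}.

\subsection{Nonlinear State Estimation}
Suppose that the transition and measurement functions are nonlinear and the covariances are positive definite, as in \cite{gao}. Let $G(x';x)$ be the cost of $x'$ with these functions linearized at $x$, plus a damping term $\frac\mu2\|x'-x\|^2$. Damping is one more Gaussian pseudo-measurement, so minimizing $G(\cdot\,;x)$ is an instance of \eqref{eq:cost}.

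Start from a trajectory of cost $J_0$ and fix $0<\ve<1/2$. At $x$, compute $x^+$ by applying KS-MSR to $G(\cdot\,;x)$. Move to $x^+$ if $G(x^+;x)\le(1-\ve)J(x)$, and stop otherwise.

\begin{corollary}
Assume that $J_{\inf}=\inf J>0$, and that $J(x')\le G(x';x)$ for all $x'$ whenever $J(x)\le J_0$. Then the iteration stops after at most $1+\ve^{-1}\ln(J_0/J_{\inf})$ calls to KS-MSR. Each call obeys \eqref{eq:count} with $J_{\inf}$ in place of $J^\star$. The final $x$ is approximately stationary, in the sense that $\min G(\cdot\,;x)\ge(1-2\ve)J(x)$.
\end{corollary}
\begin{proof}
Each move multiplies $J$ by at most $1-\ve$. In each call, $G(x;x)=J(x)\le J_0$ and $\min G(\cdot\,;x)\ge J_{\inf}$. At termination, $(1+\ve)\min G(\cdot\,;x)>(1-\ve)J(x)$.
\end{proof}

\subsection{Computational Complexity}
Suppose that $e_t$, $y_t$, and $z_i$ have dimension $O(n)$. A pass can be organized on the binary tree of windows, as in the parallel smoother of S\"arkk\"a and Garc\'ia-Fern\'andez \cite{parallel}. Each window stores its subspace of attainable boundary data and the minimal quadratic cost on that subspace. Joining two halves is an equality-constrained least squares problem in at most $3n+1$ unknowns. Back substitution then recovers the residuals. This takes $O(mn^3)$ arithmetic operations, arranged in $O(\log m)$ parallel rounds of operations on matrices of size $O(n)$.

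Once the scores are known, the loads and the next variances take $O(m\log m)$ scalar operations, with logarithmic depth. Apart from the initial search, KS-MSR therefore has work $\widetilde O(mn^4\ve^{-2})$ and depth polynomial in $n$, $1/\ve$, and $\log m$.

\section{Conclusion}
For any linear model of fixed state dimension, and at fixed relative accuracy, an $L_1$ penalty costs only polylogarithmically many smoother passes once the scale of the optimum is located. Local schemes, including KS-ADMM, can need polynomially many. The improvement comes from choosing the pseudo-measurement variances on all time scales together.

The result concerns worst-case complexity. Its constants are large, and we make no claim about practical running time or rounding errors. The bound improves on the cube-root bounds when $n$ and $1/\ve$ are small compared with the horizon. We have not shown that the dependence on $1/\ve$ can be made logarithmic while the number of passes stays polynomial in $n$ and $\log T$.

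\appendices
\section{Proof of Lemma~\ref{lem:loads}}\label{app:loads}
By the definition of $s$, we have $\sum_P\alpha_P\omega_P(\ell_P-\theta)=0$. The sum of the weights thus keeps its initial value $2|I|-2<2m$. Fix $P$ and write $\alpha=\alpha_P$. Since all weights are positive,
\[
\sum_k\ln[1+\alpha(\ell_P^k-\theta^k)]\le\ln(2m)\le N/\Lambda .
\]
We have $1+\alpha(\ell-\theta)\ge(1+\alpha\ell)(1-\alpha\theta)$ and $-\ln(1-\alpha\theta)\le\alpha\theta+\alpha^2$. It follows that
\begin{equation}\label{eq:regret}
\frac1N\sum_k\frac{\ln(1+\alpha\ell_P^k)}\alpha\le\bar\theta+\alpha+\frac1{\alpha\Lambda}.
\end{equation}

If $|P|\ge2$, then $\alpha=1/\Lambda$ and the right side is at most $2.01$. Each overloaded iteration contributes at least $\Lambda\ln2$ to the sum. Since $2.01/\ln2<3$, the first claim follows.

If $P=\{i\}$, then $\alpha=\beta$ and $\ell_P=c_i$. As $1/(\beta\Lambda)=25\beta$, the right side of \eqref{eq:regret} equals $\sigma^2$, where $\sigma=\sqrt{\bar\theta+26\beta}$. Note that $2\sigma<2.3$. Put $\psi(c)=\beta^{-1}\ln(1+\beta c)$. We claim that
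\begin{equation}\label{eq:scalar}
2\sigma\sqrt c\le\sigma^2+(1+8\beta)\psi(c),\qquad0\le c\le2\Lambda .
\end{equation}
There are three ranges.
\begin{itemize}
\item For $c\le16$, the inequality $\ln(1+x)\ge x/(1+x/2)$ gives $(1+8\beta)\psi(c)\ge c$. Now use $2\sigma\sqrt c\le\sigma^2+c$.
\item For $16\le c\le1/\beta$, concavity gives $\psi(c)\ge c\ln2\ge2.7\sqrt c$.
\item For $1/\beta\le c\le2\Lambda$, we have $\psi(c)\ge5\sqrt\Lambda\ln2\ge2.4\sqrt c$.
\end{itemize}
Sum \eqref{eq:scalar} over the iterations with $c_i^k\le2\Lambda$. By \eqref{eq:regret} and $\psi\ge0$, the right sides add up to at most $(2+8\beta)N\sigma^2$. Dividing by $2\sigma N$ proves \eqref{eq:leaf}. \qed

\section{Proof of Lemma~\ref{lem:main}}\label{app:main}
If $g$ is orthogonal to $U_I$, take $g'=0$. Assume from now on that it is not.

\emph{Step 1: A dual vector for each iteration.} Let $s$ and $r^1,\dots,r^d$ be the variances and the basis in iteration $k$. Put
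\[
r=(u,z)=\sum_j\langle g,r^j\rangle r^j,\qquad C_k=\sum_j\langle g,r^j\rangle^2>0 .
\]
The dual vector $(u_i,z_i/s_i)_i$ represents the functional $\langle r,\cdot\rangle_s$. This functional agrees with $g$ on $W$ and on each $r^j$, so the vector is equivalent to $g$. Also $C_k=\|r\|_s^2=\langle g,r\rangle\le\En_s(g)^{1/2}\|r\|_s$, which gives $C_k\le\En_s(g)$. The energy is affine in $s$, and therefore
\begin{equation}\label{eq:Cavg}
\frac1N\sum_kC_k\le\En_{\bar s}(g).
\end{equation}
Define $g^k=(v^k,\eta^k)=(dC_k)^{-1/2}(u_i,z_i/s_i)_i$. The Cauchy--Schwarz inequality in $j$, together with \eqref{eq:theta}, gives
\begin{equation}\label{eq:dualbounds}
\|v^k\|^2\le1-\theta^k,\qquad\kappa\|\eta_i^k\|^2\le c_i^k .
\end{equation}
Since $g^k$ is orthogonal to $W\supset U_I^0$, property (W3) shows that its restriction to every subwindow is balanced.

\emph{Step 2: Selection of windows.} Discard iteration $k$ if either half of $I$ is overloaded. By Lemma~\ref{lem:loads}, the fraction $\nu$ of retained iterations is at least $1-6/\Lambda$.

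For a retained iteration, let $\mathcal P_k$ consist of the maximal subwindows of $I$ that have an overloaded half. These windows are disjoint and proper. None is itself overloaded, for otherwise its parent would have an overloaded half. If a stage $i$ lies outside all of them, the two-stage window containing $i$ is not overloaded. That window has a uniform profile, so $c_i^k\le2\Lambda$.

The windows containing a given stage have at most $2L$ halves in total. By Lemma~\ref{lem:loads}, the stage is covered by $\mathcal P_k$ in at most $fN$ retained iterations, where
\[
f=6L/\Lambda .
\]

\emph{Step 3: Repair.} Fix $P\in\mathcal P_k$ and put
\[
a_P=\sum_{i\in P}\|v_i^k\|^2,\qquad
\chi=\max\Big(\frac{a_P}\Lambda,\frac{|P|}{|I|}\Big)\le\frac12 .
\]
Choose a power of two $\kappa'$ with $\chi\kappa\le\kappa'<2\chi\kappa$. Then $\kappa_-|P|/m\le\kappa'\le\kappa_+$, so $\kappa'\in\mathcal K_P$. By \eqref{eq:dualbounds} and $\ell_P^k\le\Lambda$,
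\[
\En_{\kappa'\pi_P}(g^k|_P)\le a_P+\frac{\kappa'}\kappa\,\ell_P^k\le\frac{2\Lambda\kappa'}\kappa .
\]
Since $\pi_P$ is certified, $g^k|_P$ is equivalent on $P$ to a vector $(v',\eta')$ with $\|v'\|^2+\kappa'\max_i\|\eta_i'\|^2\le2K\Lambda\kappa'/\kappa$. In particular,
\begin{equation}\label{eq:repair}
\kappa\max_{i\in P}\|\eta_i'\|^2\le2K\Lambda,\qquad
\|v'\|^2\le4K\Big(a_P+\Lambda\frac{|P|}{|I|}\Big).
\end{equation}

Let $q^k$ equal these replacements on the windows of $\mathcal P_k$, and zero elsewhere. Let $p^k$ equal zero on those windows, and $g^k$ elsewhere. By (W2), $p^k+q^k$ is equivalent to $g^k$ on $I$. For discarded iterations, set $p^k=q^k=0$. Let $\bar p$ and $\bar q$ be the averages over all $N$ iterations.

\emph{Step 4: Averaging.} By convexity and \eqref{eq:dualbounds}, the $v$-part of $\bar p$ has squared norm at most $1-\bar\theta$. Only iterations with $c_i^k\le2\Lambda$ contribute to its $\eta$-part at stage $i$. Hence \eqref{eq:leaf} gives
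\[
\Nm_\kappa(\bar p)^2\le1-\bar\theta+(1+4\beta)^2(\bar\theta+26\beta)\le(1+4\beta)^2(1+26\beta).
\]
With \eqref{eq:par}, this yields $\Nm_\kappa(\bar p)\le1+18\beta\le1+0.1\delta$.

At each stage, $q^k$ is nonzero in at most $fN$ iterations. By \eqref{eq:repair}, the $\eta$-part of $\bar q$ contributes at most $2K\Lambda f^2=72KL^2/\Lambda$ to $\Nm_\kappa(\bar q)^2$.

For the $v$-part, apply the Cauchy--Schwarz inequality in $k$ at each stage. Its squared norm is at most $f$ times the average squared norm of the $v$-parts of $q^k$. In each retained iteration, $\sum_{P\in\mathcal P_k}a_P\le1$. The covered fraction $\sum_{P\in\mathcal P_k}|P|/|I|$ has average at most $f$. By \eqref{eq:repair} and $L\ge2$, the $v$-part of $\bar q$ therefore contributes at most
\[
4Kf(1+\Lambda f)=\frac{24KL(1+6L)}\Lambda\le\frac{156KL^2}\Lambda .
\]
Thus $\Nm_\kappa(\bar q)^2\le228KL^2/\Lambda=0.57\delta^2$. The triangle inequality gives $\Nm_\kappa(\bar p+\bar q)\le1+\delta$.

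\emph{Step 5: Rescaling.} The vector $\bar p+\bar q$ is equivalent to $\zeta g$, where
\[
\zeta=\frac1N\sum_{k\text{ retained}}(dC_k)^{-1/2}\ge\nu^{3/2}\big(d\,\En_{\bar s}(g)\big)^{-1/2}.
\]
The inequality follows from \eqref{eq:Cavg} and the convexity of $x\mapsto x^{-1/2}$. Finally, $\nu^3\ge1-18/\Lambda\ge1/(1+\delta)$. Hence $g'=(\bar p+\bar q)/\zeta$ is equivalent to $g$ and satisfies \eqref{eq:key}. \qed

\end{document}
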